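\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Cost of Few Stages in Finding\\ $m$ out of $s$ Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic group testing in which $m$ out of $s$ defectives among $t$ items have to be found in $p$ stages. Tests are counted in the worst case, the parameters $m,s,p$ are fixed, and $t\to\infty$. A fully adaptive algorithm needs $m\log_2t(1+o(1))$ tests. We prove that for $m<s$ no finite number of stages achieves this. The optimal coefficient of $\log_2t$ is $m+\Theta(1/p)$, with constants depending on $s$. For $m=1$ we find the sharp form of this law: the coefficient equals $1+(1+o(1))(s-1)/p$ as $s/p\to0$. Finally, for all $m\le s$ and $p\ge2$ we show that the coefficient is $m+s/p$ up to a factor $O(\log(2+s/p))$.
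\end{abstract}

\section{Introduction}\label{sec::intro}

In group testing, which goes back to Dorfman~\cite{dorfman}, some of $t$ items are defective. A test applied to a subset (pool) tells whether this subset contains at least one defective. We consider deterministic algorithms and error-free tests, and we count tests in the worst case.

An \textit{adaptive} algorithm chooses every pool after seeing all earlier outcomes. A \textit{$p$-stage} algorithm performs its tests in $p$ parallel batches. The number of pools in a batch and their contents may depend on the outcomes of the earlier batches only.

Sometimes only a few of the defectives are wanted. Following Vorobyev~\cite{vor19}, let $N_p(t,s,m)$ be the least number of tests with which a $p$-stage algorithm can always name $m$ defectives, given that exactly $s$ items are defective. The \textit{rate} and its reciprocal are
$$
R_p(s,m)=\varliminf_{t\to\infty}\frac{\log_2t}{N_p(t,s,m)},\quad C_p(s,m)=\frac1{R_p(s,m)}.
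$$
Thus $C_p(s,m)$ is the coefficient of $\log_2t$ in the number of tests. For adaptive algorithms this coefficient equals $m$.

The basic question about multistage algorithms is how many stages are needed to match adaptive ones. When all defectives are wanted, the answer can be very small: two stages are enough for $s=2$~\cite{vor19}. We show that the answer is infinite as soon as the algorithm is allowed to miss one defective.

\subsection{Previous results}

For $m=s$, two stages give $C_2(s,s)=O(s)$, see~\cite{dgv}. The adaptive value was attained for $s=2$ with four stages in~\cite{dvps} and with two stages in~\cite{vor19}. For $s=3$ it was attained with five stages in~\cite{vor20}.

The one-stage problem with $m<s$ was introduced in~\cite{cr,lr}, in the version with at most $s$ defectives. Alon and Asodi~\cite{aa1,aa2} showed that its rate is $\Theta(1/s)$ for $m\le\sqrt s$. Adaptive algorithms were studied in~\cite{adl,bh}. Their optimal number of tests lies between $m\log_2(t/s)$ and $m\log_2(t/m)+3m$~\cite{bh}. If nothing is known about the number of defectives, then finding one of them in a fixed number $p$ of stages takes $\Theta(t^{1/p})$ tests~\cite{katona11,gv}. This does not apply to fixed $s$, where $O(\log t)$ tests suffice.

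For fixed $s$ and more than one stage, Vorobyev~\cite{vor19} proved
\begin{equation}\label{eq::vor}
C_2(s,\lfloor s/2\rfloor+1)\le s.
\end{equation}
To our knowledge, the only lower bound available for $m<s$ and $p\ge2$ was the information-theoretic bound $C_p(s,m)\ge m$. Stronger bounds for multistage algorithms were asked for in~\cite{vor19,vor20} in the case $m=s$. We obtain such bounds for every $p$ and every $m<s$.

\subsection{Outline}

Section~\ref{sec::pre} contains notation and a reduction. In Section~\ref{sec::one} we prove Theorem~\ref{th::one}, which gives the sharp asymptotics of $C_p(s,1)-1$ as $s/p\to0$. Theorem~\ref{th::m} in Section~\ref{sec::m} shows that $C_p(s,m)-m$ is positive and of order $1/p$ for all fixed $m<s$. Section~\ref{sec::few} treats an arbitrary ratio $s/p$. There Theorem~\ref{th::few} determines $C_p(s,m)$ for $p\ge2$ up to a factor $O(\log(2+s/p))$. The new bounds are compared with the old ones in Table~\ref{tab}. Section~\ref{sec::concl} lists open problems.

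\begin{table}[htbp]
\renewcommand{\arraystretch}{1.6}
\caption{Old and new bounds on $C_p(s,m)$}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
range & old & new\\
\hline
$m=1$, $s/p\to0$ & $\ge1$ & $1+(1+o(1))\frac{s-1}{p}$\\
\hline
fixed $m<s$, $p\to\infty$ & $\ge m$ & $m+\Theta(1/p)$\\
\hline
$p\ge2$, lower bound & $m$ & $\Omega\bigl(m+\frac{s/p}{\log(2+s/p)}\bigr)$\\
\hline
$p\ge2$, upper bound & $O(s)$ & $O(m+s/p)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec::pre}

We write $[t]=\{1,\dots,t\}$ and $L=\log t$. All logarithms are binary. Inside proofs, the terms $O(1)$ and $o(L)$ refer to $t\to\infty$ with the other parameters fixed. Shannon entropy is denoted by $H$, and the binary entropy function by $h$. We use the standard inequalities
\begin{equation}\label{eq::h}
h(x)\le1-2\left(x-\tfrac12\right)^2,\qquad h(x)\le2\sqrt{x(1-x)},
\end{equation}
\begin{equation}\label{eq::ball}
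\sum_{i\le xn}\binom ni\le2^{nh(x)},\qquad 0\le x\le\tfrac12.
\end{equation}
We also need the following consequence of Katona's union theorem~\cite{katona64}. If $\mathcal F$ is a family of subsets of $[n]$ and $|A\cup B|\le d<n$ for all $A,B\in\mathcal F$, then
\begin{equation}\label{eq::katona}
|\mathcal F|\le2\sum_{i\le d/2}\binom ni.
\end{equation}

In a stage with $n$ tests, the \textit{pattern} $x(v)\subseteq[n]$ of an item $v$ is the set of tests containing $v$. The \textit{outcome} of the stage is the set of positive tests, i.e., the union of the patterns of the defectives. A \textit{history} is the sequence of outcomes of the first few stages. It is \textit{complete} if it includes all $p$ stages. An item is \textit{suspicious} if it belongs to no negative pool of the history.

It is convenient to allow fewer than $s$ defectives.

\begin{lemma}\label{lem::list}
Let $t>s$ and $N=N_p(t,s,m)$. There is a $p$-stage procedure which, for every defective set $S$ with $1\le|S|\le s$, performs at most $N$ tests and outputs a list of at most $s$ items containing at least $\min(m,|S|)$ members of $S$.
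\end{lemma}

\begin{proof}
Run an optimal algorithm. If after some stage at most $s$ items are suspicious, output them and leave the remaining stages empty. This list contains $S$.

As long as more than $s$ items are suspicious, we can add suspicious items to $S$ and get an $s$-set with the same history. Hence the next stage is defined, and the total number of tests stays at most $N$. Suppose that the algorithm ends with more than $s$ suspicious items. Then each item outside $S$ is avoided by one of these $s$-sets. Therefore all $m$ items named by the algorithm belong to $S$, and we output them.
\end{proof}

In all lower bounds we put $N=N_p(t,s,m)$ and work with this procedure. We run it on tuples of length at most $s$, with repetitions allowed. The defective set is the set of entries of the tuple. If the length is at least $m$, then at least $m$ coordinates lie in the final list.

The hypergraph approach of~\cite{dvps,vor19} describes a history by the hypergraph of all defective sets that produce it. We look for large product sets in this hypergraph. A \textit{$k$-box} is a product $V_1\times\dots\times V_k$, $k\le s$, of nonempty subsets of $[t]$, which are called its \textit{sides}. The sides may intersect. A box \textit{agrees} with a history if all its tuples produce this history. Two facts will be used.
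\begin{enumerate}
\item[(B1)] If each side of a box is replaced by one or several nonempty subsets of it, with at most $s$ sides in total, then the new box still agrees with the history. Indeed, a new tuple contains an old one, so positive tests stay positive. All its entries are suspicious, so negative tests stay negative.
\item[(B2)] A box that agrees with a complete history has a side of size at most $s$. Otherwise one of its tuples avoids the list.
\end{enumerate}

\section{Finding 1 out of $s$ defectives}\label{sec::one}

\begin{theorem}\label{th::one}
As $s/p\to0$, uniformly in $s\ge2$,
$$
C_p(s,1)=1+(1+o(1))\frac{s-1}{p}.
$$
\end{theorem}

In other words, each unwanted defective costs one average stage, that is, about $L/p$ tests. For small $\gamma$, the coefficient $1+\gamma$ requires about $(s-1)/\gamma$ stages.

The upper bound is the case $m=1$ of the following lemma. It is proved in the Appendix by an explicit algorithm.

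\begin{lemma}\label{lem::many}
If $1\le m\le s$ and $p>2s+\log p$, then
$$
C_p(s,m)\le m+\frac{s-m+m/p}{p-2s-\log p}.
$$
\end{lemma}

For the lower bound we choose the outcomes as if there were a single defective and keep the other $s-1$ in reserve. In an efficient stage some side has many different patterns, so two of them are almost complementary. One reserve defective then makes almost all tests of this stage positive.

To measure the effect, define a \textit{$(k,a,b)$-witness} for a history as a random $k$-box with the following properties. It always agrees with the history, and all its sides have size at least $2^a$. Moreover, if we draw the box and then a uniform tuple $X$ from it, then
$$
\Pr(X_i=v)\le2^{-b}\quad\text{for all } i\in[k],\ v\in[t].
$$
The real numbers $a$ and $b$ may be negative.

\begin{proof}[Proof of Theorem~\ref{th::one}]
Fix $0<\varepsilon<1/2$, and put
$$
\delta=1-h\left(\tfrac{1-\varepsilon}2\right)>0,\qquad c=4+\log s.
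$$

\begin{proposition}\label{pr::step}
Let a history have a $(k,a,b)$-witness, and let the next stage have $n$ tests. Then for some outcome the extended history has a witness with parameters
\begin{enumerate}
\item[(i)] $(k,\;a-n-c,\;b-n-c)$.
\end{enumerate}
If $k<s$, then the same is true for at least one of the triples
\begin{enumerate}
\item[(ii)] $(k,\;a-(1-\delta)n-c,\;b-n-c)$,
\item[(iii)] $(k+1,\;a-n-c,\;b-h(\varepsilon)n-c)$.
\end{enumerate}
\end{proposition}

We first deduce the theorem. The empty history has the $(1,L,L)$-witness $[t]$. In each stage we use option (ii) if it is available. If it is not, we use (iii) provided that $k<s$ and $n\ge(1-\varepsilon)L/p$. In all other cases we use (i). Let $n_1,n_2,n_3$ be the total numbers of tests in the stages where (i), (ii), (iii) were used. Then $n_1+n_2+n_3\le N$.

At the end $a\le\log s$ by (B2). Every tuple meets the list, so $1\le ks2^{-b}$ and $b\le2\log s$. Consequently,
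\begin{align*}
L&\le n_1+(1-\delta)n_2+n_3+O(1),\\
L&\le n_1+n_2+h(\varepsilon)n_3+O(1),
\end{align*}
which gives
\begin{equation}\label{eq::over}
N-L\ge\max\{\delta n_2,\;(1-h(\varepsilon))n_3\}-O(1).
\end{equation}

If (iii) was used $s-1$ times, then $n_3\ge(1-\varepsilon)(s-1)L/p$. Otherwise $k<s$ throughout, so (i) was used only in stages with fewer than $(1-\varepsilon)L/p$ tests. Then $n_1\le(1-\varepsilon)L$, and hence $n_2+n_3\ge\varepsilon L-O(1)$. Applying~\eqref{eq::over} in both cases, we obtain
$$
C_p(s,1)\ge1+\min\left\{(1-\varepsilon)(1-h(\varepsilon))\frac{s-1}p,\;\eta\right\},
$$
where $\eta=\frac\varepsilon2\min\{\delta,1-h(\varepsilon)\}>0$ depends only on $\varepsilon$. For $s/p\le\eta$ the minimum equals its first term. Since $\varepsilon$ can be arbitrarily small, this inequality and Lemma~\ref{lem::many} give the theorem.

\begin{proof}[Proof of Proposition~\ref{pr::step}]
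Divide every side $V$ into \textit{classes} of items with equal patterns. The \textit{mass} of a class $W$ is $\mu(W)=|W|/|V|$. If all sides of a box are classes, then all its tuples give the same outcome. Agreement with the earlier stages will always follow from (B1).

Each of the next two operations lowers $b$ by at most $z$. The first is to condition the random box on an event of probability at least $2^{-z}$. The second is to replace each side by a random class, where a class $W$ is chosen with probability at most $2^z\mu(W)$.

Call a class \textit{popular} if its mass is at least $2^{-n-2}$. There are at most $2^n$ classes in a side, so the popular ones have total mass at least $3/4$. Replace each side by a popular class, chosen with probability proportional to its mass. Then condition on the most likely of the at most $2^n$ outcomes. This gives (i).

Now let $k<s$. Call an ordered pair $(W,W')$ of popular classes of one side \textit{covering} if the union of their patterns has size at least $(1-\varepsilon)n$. We allow $W=W'$. Put nonnegative weights $w(W,W')$ on the covering pairs so that
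\begin{equation}\label{eq::w}
\sum_{W'}\bigl(w(W,W')+w(W',W)\bigr)\le\mu(W)\quad\text{for all }W,
\end{equation}
and the total weight is as large as possible. Call the side \textit{rich} if this total is at least $1/8$.

Consider a side which is not rich. The classes with equality in~\eqref{eq::w} have total mass less than $1/4$. So the popular classes with strict inequality have total mass at least $1/2$. They contain no covering pair, since its weight could be increased. By~\eqref{eq::katona} and~\eqref{eq::ball}, there are at most $2^{(1-\delta)n+1}$ such classes. Call a class \textit{large} if its mass is at least $2^{-(1-\delta)n-3}$. It follows that the large classes of this side have total mass at least $1/4$.

Suppose that with probability at least $1/2$ the random box has no rich side. Condition on this event. Replace each side by a large class, chosen with probability proportional to its mass, and condition on the most likely outcome. The parameter $b$ drops by at most $1+2+n$, and we get (ii).

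Otherwise, condition on the event that the box has a rich side, and take the first such side. Draw a covering pair $(W,W')$ with probability proportional to its weight. Replace this side by $W$, and append $W'$ as side number $k+1$. Treat the other sides as in (i). By~\eqref{eq::w}, a class is chosen as $W$ with probability at most $8$ times its mass, and the same holds for $W'$. The new side comes from one of the $k$ old ones. Hence each of the $k+1$ coordinates takes a given value with probability at most $16k2^{-b}$.

The outcome now has at most $\varepsilon n$ negative tests. By~\eqref{eq::ball}, it takes at most $2^{h(\varepsilon)n}$ values. Conditioning on the most likely one gives (iii).
\end{proof}
This completes the proof of the theorem.
\end{proof}

\section{Finding $m$ out of $s$ defectives}\label{sec::m}

\begin{theorem}\label{th::m}
For all $1\le m<s$ and $p\ge1$,
\begin{equation}\label{eq::m}
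C_p(s,m)\ge m+\frac1{32(m+1)^3p}.
\end{equation}
For fixed $m<s$ and $p\to\infty$ we have $C_p(s,m)=m+\Theta(1/p)$.
\end{theorem}

In particular, $R_p(s,m)<1/m$ for every $p$. The condition $m<s$ cannot be dropped, because $C_2(2,2)=2$ and $C_5(3,3)=3$~\cite{vor19,vor20}.

For $m\ge2$ an efficient stage may test several defectives together, as in~\cite{vor19}. The remaining hypergraph is then far from a box, so we use entropy instead. If the number of tests is close to $mL$, then almost every test must be positive with probability close to $1/2$ for $m$ random defectives. We show that this must remain true when a suitable additional defective appears before any one stage. On the other hand, the additional defective makes positive outcomes more likely.

\begin{proof}[Proof of Theorem~\ref{th::m}]
By Lemma~\ref{lem::many}, it is enough to prove~\eqref{eq::m}. Let $X$ be uniform on $[t]^m$. Denote by $X_{-i}$ the tuple $X$ without its $i$th coordinate. Let $Y_r$ be the outcome of stage $r$ on $X$, and let $Y^r=(Y_1,\dots,Y_r)$.

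Let $\Lambda^r_i$ be the set of all $v\in[t]$ such that replacing $X_i$ by $v$ does not change $Y^r$. This set is determined by $(Y^r,X_{-i})$. Given $(Y^r,X_{-i})$, the coordinate $X_i$ is uniform on it. Put
$$
D_r=\max_{i\in[m]}|\Lambda_i^r|.
$$
Then $D_0=t$. Also $D_p\le s$, since all entries of an $m$-tuple lie in the final list.

Fix a stage $r$. Let $J$ be the least index with $|\Lambda_J^{r-1}|=D_{r-1}$, and put
$$
G_r=(Y^{r-1},J,X_{-J}),\qquad \Lambda=\Lambda_J^{r-1}.
$$
Given $G_r$, the coordinate $X_J$ is uniform on a subset $\Lambda'\subseteq\Lambda$, which consists of the values leading to the same index $J$. For each fixed $i$, condition on $(Y^{r-1},X_{-i})$. If the event $J=i$ is possible, then its probability is $|\Lambda'|/|\Lambda|$. So each $i$ contributes at most $1$ to $\E(|\Lambda|/|\Lambda'|)$, and Jensen's inequality gives
\begin{equation}\label{eq::line}
\E\log\frac{|\Lambda|}{|\Lambda'|}\le\log m.
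\end{equation}

The set $\mathcal T_r$ of tests of stage $r$ is determined by $Y^{r-1}$. For $e\in\mathcal T_r$ define
$$
\alpha_e=\Pr(e\in Y_r\mid G_r),\quad
\beta_e=\E\bigl(\alpha_e(1-\alpha_e)\mid Y^{r-1}\bigr).
$$
Finally, put $\sigma=N-mL+\log\bigl(m(m+1)s^m\bigr)$. We need two estimates of the numbers $\beta_e$.

\begin{proposition}\label{pr::large}
$\displaystyle\sum_{r=1}^p\E\sum_{e\in\mathcal T_r}\sqrt{\beta_e}\ge\frac L2-O(1)$.
\end{proposition}

\begin{proposition}\label{pr::small}
$\displaystyle\E\sum_{e\in\mathcal T_r}\beta_e^2\le2\sigma$ for every $r$.
\end{proposition}

There are at most $N$ tests in any run. Hence the two propositions and H\"older's inequality give
$$
\frac L2-O(1)\le N^{3/4}(2p\sigma)^{1/4}.
$$
Thus either $N\ge(m+1)L$, or
$$
N-mL\ge\frac{L}{32(m+1)^3p}-O(1).
$$
This proves~\eqref{eq::m}. It remains to verify the propositions.

\begin{proof}[Proof of Proposition~\ref{pr::large}]
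The outcome $Y_r$ is a function of $(G_r,X_J)$. Given $(G_r,Y_r)$, the coordinate $X_J$ lies in the known set $\Lambda_J^r$, whose size is at most $D_r$. By~\eqref{eq::line},
\begin{align*}
H(Y_r\mid G_r)&=H(X_J\mid G_r)-H(X_J\mid G_r,Y_r)\\
&\ge\E\log D_{r-1}-\log m-\E\log D_r.
\end{align*}
Summing over $r$, we get
$$
\sum_{r=1}^pH(Y_r\mid G_r)\ge L-\log s-p\log m.
$$
On the other hand, subadditivity of entropy, \eqref{eq::h} and Jensen's inequality give
$$
H(Y_r\mid G_r)\le\E\sum_{e\in\mathcal T_r}h(\alpha_e)\le2\,\E\sum_{e\in\mathcal T_r}\sqrt{\beta_e}.
$$
The proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr::small}]
Given $X$, draw $Z$ uniformly from $\Lambda$ and $Z'$ uniformly from $\Lambda'$. Since $m+1\le s$, the procedure can be run on $(X,Z)$ and on $(X,Z')$. Each of these is the union of two $m$-tuples with history $Y^{r-1}$, so it also produces $Y^{r-1}$. Let $P$ and $P'$ be the distributions of their complete histories.

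We claim that every complete history $y$ satisfies
\begin{equation}\label{eq::leaf}
P(y)\le(m+1)s^mt^{-m}.
\end{equation}
If $(X,Z)$ produces $y$, then $Y^{r-1}=y^{r-1}$, and some $m$ coordinates of $(X,Z)$ lie in the list of $y$. There are at most $(m+1)s^m$ ways to choose these coordinates and their values. It suffices to show that each choice occurs together with $Y^{r-1}=y^{r-1}$ with probability at most $t^{-m}$.

This is clear if the omitted coordinate is $Z$. Let the omitted coordinate be $X_i$, and fix the values of $X_{-i}$ and $Z$. Suppose that $d\ge1$ values of $X_i$ are compatible with $y^{r-1}$. For each of them $d=|\Lambda_i^{r-1}|\le|\Lambda|$ by the choice of $J$. So $Z$ takes the prescribed value with conditional probability at most $1/d$. The total probability is at most $d\cdot t^{-m}/d$, and~\eqref{eq::leaf} follows.

By the data processing inequality and~\eqref{eq::line}, the relative entropy of $P'$ with respect to $P$ is at most $\log m$. Together with~\eqref{eq::leaf}, this yields
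$$
H(P')\ge\sum_yP'(y)\log\frac1{P(y)}-\log m\ge N-\sigma.
$$
Also $H(Y^p)\ge mL-m\log s\ge N-\sigma$.

Let $u_e$ and $u'_e$ be the probabilities, given $Y^{r-1}$, that the test $e\in\mathcal T_r$ is positive on $X$ and on $(X,Z')$, respectively. Given $G_r$, the items $X_J$ and $Z'$ are independent and identically distributed. So, given $G_r$, the test is positive on $(X,Z')$ with probability $1-(1-\alpha_e)^2$. Therefore
$$
u'_e-u_e=\beta_e.
$$
Apply the chain rule over the stages, and bound the entropy of each test outside stage $r$ by $1$. Using~\eqref{eq::h} for the tests of stage $r$, we obtain
$$
H(P')\le N-2\,\E\sum_{e\in\mathcal T_r}\left(u'_e-\tfrac12\right)^2.
$$
The same inequality holds for $H(Y^p)$ with $u_e$ in place of $u'_e$. Thus both expectations are at most $\sigma/2$. It remains to note that $\beta_e^2\le2(u'_e-\frac12)^2+2(u_e-\frac12)^2$.
\end{proof}
This completes the proof of the theorem.
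\end{proof}

\section{Few stages and many defectives}\label{sec::few}

\begin{theorem}\label{th::few}
Let $1\le m\le s$, $p\ge2$ and $j=\lceil s/p\rceil$. Then
$$
\max\left\{m,\;\frac{j}{\log(ej)}\right\}\le C_p(s,m)\le288\left(m+\frac{3s}p\right).
$$
\end{theorem}

So, for a bounded number of stages, the bound~\eqref{eq::vor} cannot be improved by more than a factor $O(\log s)$, even if only one defective is wanted. It also follows that $\Theta(s)$ stages are necessary and sufficient for $C_p(s,1)$ to stay bounded as $s\to\infty$.

The proof uses two lemmas, both proved in the Appendix. The first gives the algorithm, and the second produces a large box with a single outcome.

\begin{lemma}\label{lem::few}
For $1\le m\le s$ and $q\ge1$,
$$
C_{2q}(s,m)\le288\max\{m,\lceil s/q\rceil\}.
$$
\end{lemma}

\begin{lemma}\label{lem::box}
Let $n\ge1$, $j\ge2$, $\lambda=\lceil n/j\rceil$ and
$$
Q=j2^j\sum_{i\le\lambda}\binom ni.
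$$
Let every element $v$ of a finite nonempty set $V$ have a pattern $x(v)\subseteq[n]$. Then there are $g\ge1$, subsets $V_1,\dots,V_g\subseteq V$ of size at least $|V|/Q$, and a set $U\subseteq[n]$ such that
$$
x(v_1)\cup\dots\cup x(v_g)=U
$$
for all $v_1\in V_1,\dots,v_g\in V_g$. Moreover, $|U|>\lambda(g-1)$ if $g\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th::few}]
The upper bound follows from Lemma~\ref{lem::few} with $q=\lfloor p/2\rfloor\ge p/3$. The bound $C_p(s,m)\ge m$ is the information-theoretic one, and it settles the case $j=1$.

Let $j\ge2$. We maintain a box that agrees with the history, starting from the $1$-box $[t]$. Consider a stage with $n\ge1$ tests. Apply Lemma~\ref{lem::box} to the sides one after another. For side number $i$, use the patterns
$$
x(v)\setminus\bigl(U^{(1)}\cup\dots\cup U^{(i-1)}\bigr),
$$
where $U^{(1)},\dots,U^{(i-1)}$ are the sets obtained for the earlier sides. The lemma gives a set $U^{(i)}$ and $g_i$ subsets, by which we replace this side.

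All tuples of the new box have the outcome $\bigcup_iU^{(i)}$. The sets $U^{(i)}$ are disjoint, so
$$
\lambda\sum_i(g_i-1)<n\le\lambda j.
$$
Hence a stage adds at most $j-1$ sides. The number of sides never exceeds $1+p(j-1)\le s$, and by (B1) the new box agrees with the extended history.

By~\eqref{eq::ball}, this stage shrinks the smallest side by a factor of at most
$$
Q\le j2^j(n+1)2^{nh(1/j)}.
$$
After $p$ stages, (B2) gives
$$
L\le Nh(1/j)+p\log(N+1)+O(1).
$$
Therefore $C_p(s,m)\ge1/h(1/j)\ge j/\log(ej)$.
\end{proof}

\section{Conclusion}\label{sec::concl}

We have shown that no finite number of stages attains the adaptive rate when only a part of the defectives has to be found. For fixed $m<s$ the excess in the coefficient of $\log_2t$ has order $1/p$. For $m=1$ it is asymptotically $(s-1)/p$ when $s/p\to0$.

Two gaps remain. We do not know the asymptotic value of $p\,(C_p(s,m)-m)$ for $1<m<s$. Our bounds place it between $1/(32(m+1)^3)$ and $s-m$. We also do not know whether the logarithm in Theorem~\ref{th::few} can be removed for $p\ge2$, as it can in the one-stage problem. Finally, our arguments do not improve the information-theoretic bound for $m=s$.

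\appendix

\begin{proof}[Proof of Lemma~\ref{lem::many}]
As in~\cite{dvps}, we use constant-weight codes to detect that a set contains several defectives, and a coloring to separate them. Here this is done for one short block of the label at a time.

Put $q=p-2(s-1)$ and $a=\lceil\log p\rceil$, so that $q-a>p-2s-\log p>0$. Let
$$
u=\left\lceil\frac{L}{(q-a)2^a}\right\rceil.
$$
Give the items distinct labels of $\lceil L\rceil$ bits. Cut the labels into consecutive blocks of lengths
$$
u,\;2u,\;4u,\;\dots,\;2^au,\;2^au,\;\dots,
$$
where the last block may be shorter. There are at most $q$ blocks. The length of a block exceeds the total length of the preceding blocks by at most $u$.

We maintain at most $m$ disjoint \textit{groups} of items, each containing a defective. The members of a group share a known prefix consisting of whole blocks. Initially there is one group $[t]$ with the empty prefix. The groups are processed in parallel until their prefixes are full labels.

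Let the next block of a group have $n$ bits. Encode its values by distinct binary words of even length $n'=n+O(\log L)$ and weight $n'/2$. For each of the $n'$ positions, test the members of the group whose word has a $1$ there. Let $y$ be the vector of outcomes. There are two cases.

\emph{Advance.} If $y$ has weight $n'/2$, then all defectives of the group have the word $y$. Keep the members with this word and extend the prefix.

\emph{Split.} Otherwise $y$ has larger weight. Color each member by the first position in which $y$ has a $1$ and the word of the member has a $0$. The color of a defective is a position in which another defective of the group has a $1$. So at least two color classes contain defectives. In the next stage find all such classes by an $s$-superimposed code on the $n'$ colors~\cite{ks}. This takes $O(s^2\log^2n')=o(L)$ tests. Replace the group by as many of these classes as the limit of $m$ groups permits, and discard the rest. The new groups inherit the prefix. Simultaneous replacements are made in any order.

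At most $m-1$ splits increase the number of groups. Every other split discards a defective and leaves $m$ groups, so there are at most $s-m$ such splits. An advance takes one stage and a split takes two. Hence after $q+2(s-1)=p$ stages every group is a single defective. There are $m$ groups at the end, since otherwise no defective was discarded and there would be $s\ge m$ of them.

Consider the number of tests spent on completed advances and splits, minus the sum of the prefix lengths of all groups. An advance increases this quantity by $o(L)$. A split that creates an additional group increases it by at most $u+o(L)$, because the inherited prefix is counted once more. Any other split increases it by at most $2^au+o(L)$. So the total number of tests is at most
$$
mL+(m-1)u+(s-m)2^au+o(L).
$$
Since $2^au=L/(q-a)+O(1)$ and $2^a\ge p$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::few}]
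We extend a short list of candidate prefixes block by block. This technique is known from the fast decoding of list-disjunct matrices, see~\cite{cn}. In our setting a failed extension is also useful, because it lets us discard many defectives.

Put $k=\max\{m,\lceil s/q\rceil\}$, $n=\lceil L/q\rceil$ and $\ell=3n+5$. We claim that for any set $A$ with $|A|\le3k2^n$ there are maps $f_1,\dots,f_\ell\colon A\to[48k]$ such that every $3k$-subset of $A$ has at least $2k$ different images under one of them.

Choose the maps at random. If a given $3k$-set has fewer than $2k$ images under one map, then some $k$ of its elements repeat earlier values. This has probability at most $2^{3k}16^{-k}=2^{-k}$. The claim follows from
$$
\binom{|A|}{3k}2^{-k\ell}\le(e2^n)^{3k}2^{-k(3n+5)}<1.
$$

Give the items distinct labels consisting of $q$ blocks of $n$ bits. We maintain a number $d$ and a set $V$ of items containing at least $m$ defectives. The members of $V$ have fewer than $3k$ different prefixes of $d$ blocks. Initially $d=0$ and $V=[t]$.

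While $d<q$, let $A$ be the set of prefixes of $d+1$ blocks that occur in $V$, and take the maps from the claim. For each map and each value, test the members of $V$ whose prefix is sent to this value. This is one stage with $48k\ell$ tests.

If some map has at least $2k$ positive pools, replace $V$ by the union of $k$ of them. We keep at least $k\ge m$ defectives and discard at least $k$. Since $s\le qk$, this happens at most $q-1$ times.

Otherwise, delete the members of all negative pools from $V$. The remaining prefixes have fewer than $2k$ images under every map, so there are fewer than $3k$ of them. Increase $d$ by $1$. This happens $q$ times.

When $d=q$, the set $V$ has fewer than $3k$ members, and we test them individually. Altogether we use at most $2q$ stages and at most $2q\cdot48k\ell+3k=288kL+O(1)$ tests.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::box}]
The counting of small subsets below is in the spirit of the own-subset argument for cover-free families~\cite{eff}.

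Draw $z_1,\dots,z_j$ independently and uniformly from $V$. For $A\subseteq[j]$ put $U_A=\bigcup_{i\in A}x(z_i)$. For $T\subseteq[n]$ with $|T|\le\lambda$ put
$$
V(A,T)=\{v\in V:\ T\subseteq x(v)\subseteq U_A\cup T\}.
$$
Call this set \textit{small} if it has fewer than $|V|/Q$ elements. If $i\notin A$, then $z_i$ is independent of $V(A,T)$. So the probability that $V(A,T)$ is small and contains $z_i$ is at most $1/Q$. There are $Q/2$ triples $(i,A,T)$ with $i\notin A$. Hence we can fix $z_1,\dots,z_j$ for which none of these events occurs.

Let $G\subseteq[j]$ be an inclusion-minimal nonempty set with $|U_G|\le\lambda|G|$. It exists because $n\le\lambda j$. Put $g=|G|$ and $U=U_G$. If $g\ge2$, then minimality gives $|U|\ge|U_{G\setminus\{i\}}|>\lambda(g-1)$ for $i\in G$. Minimality also gives
$$
|U\setminus U_{G\setminus I}|\le\lambda|I|\quad\text{for all }I\subseteq G.
$$

Let $E\subseteq U$, and let $I$ be the set of all $i\in G$ such that $x(z_i)$ meets $E$. Then $E\subseteq U\setminus U_{G\setminus I}$, so $|E|\le\lambda|I|$. By Hall's theorem, applied with $\lambda$ copies of each index, $U$ can be partitioned into sets $T_i\subseteq x(z_i)$, $i\in G$, with $|T_i|\le\lambda$.

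For $i\in G$ we have $U_{G\setminus\{i\}}\cup T_i=U$. Therefore the set
$$
V_i=V(G\setminus\{i\},T_i)=\{v\in V:\ T_i\subseteq x(v)\subseteq U\}
$$
contains $z_i$, and so it is not small. If we pick one element from each $V_i$, $i\in G$, then the union of their patterns contains every $T_i$ and is contained in $U$. Hence it equals $U$.
\end{proof}

\end{document}
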